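# Box-Total Dual $\frac1q$-Integrality of Mengerian Matroid Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matroid port with incidence matrix $A$ is Mengerian if the system $Ax\ge\mathbf 1$, $x\ge\mathbf 0$ is totally dual integral. Chen, Ding, and Zang determined when this property survives the addition of box constraints. We ask how fractional a Mengerian port can become when it does not. For every positive integer $q$, we characterize by finitely many excluded minors the Mengerian ports whose system is box-totally dual $\frac1q$-integral. These minors are built by nesting binary spikes, and they also govern the denominators of the primal vertices. Among Mengerian ports, three minors decide half-integrality and one minor decides whether powers of two suffice as denominators. No single $q$ works for all Mengerian ports. We also determine the fractionality of minimum-cost flows in every Mengerian port, and show that finding an integral flow of minimum cost in these ports is NP-hard.

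*MSC 2020 subject classification.* 90C10, 90C27, 05B35.

*Key words.* Matroid port, max-flow min-cut property, box-total dual integrality, binary spike.

## 1 Introduction

Let $\mathcal L$ be a clutter on a finite set $E$, with at least one member and no empty member, and let $A$ be its $\mathcal L$-$E$ incidence matrix. The clutter is *Mengerian* if $Ax\ge\mathbf 1$, $x\ge\mathbf 0$ is totally dual integral. For rational vectors $l,u$, put $Q(A,l,u)=\{x\ge\mathbf 0: Ax\ge\mathbf 1,\ l\le x\le u\}$, and consider the equation

$$\min\{w^Tx:x\in Q(A,l,u)\}=\max\{\alpha^T\mathbf 1+\beta^Tl-\gamma^Tu: A^T\alpha+\beta-\gamma\le w,\ \alpha,\beta,\gamma\ge\mathbf 0\}.\tag{1.1}$$

A vector $y$ is *$\frac1q$-integral* if $qy$ is integral. We call $\mathcal L$ *box $\frac1q$-Mengerian* if, for all rational $l,u$ and integral $w$, the maximum has a $\frac1q$-integral optimal solution whenever it is finite. For $q=1$ this is the *box-Mengerian* property. We call $\mathcal L$ *box-dyadic* if there is always an optimal solution whose denominators are powers of two (compare [1]).

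The *port* of a matroid $M$ at an element $\ell$ consists of the sets $C-\{\ell\}$, where $C$ runs over the circuits containing $\ell$. Its minors are the ports of the minors of $M$ using $\ell$. Matroid terminology and standard facts are taken from Oxley [11]. For a clutter $\mathcal L$, let $\mathcal L^+$ arise by adding one new element to all members. Applying this operation to the port of the Fano matroid $F_7$ gives the clutter $Q_7$.

**Theorem 1.1** (Seymour [13]). *The port of $M$ at $\ell$ is Mengerian if and only if no minor of $M$ using $\ell$ is isomorphic to $U_{2,4}$ or $F_7^*$.*

**Theorem 1.2** (Chen, Ding, and Zang [4]; Gerards and Laurent [7]). *For a Mengerian port, each of the following is equivalent to having no $Q_7$-minor:*

- *the port is box-Mengerian* [4];
- *for all positive integers $d$ and all $\frac1d$-integral $l,u$, the vertices of $Q(A,l,u)$ are $\frac1d$-integral* [7].

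What happens to the Mengerian ports that contain $Q_7$? The obstruction $Q_7$ exhibits only a factor of two, and the ports are binary, so one might expect half-integral or at least dyadic solutions. In fact every denominator occurs, and the denominators that a port needs can be read from its minors.

For $m\ge2$, let $\mathcal B_m$ be the clutter on $\{a_0,b_0,\dots,a_m,b_m\}$ whose members are

- the $m+1$ pairs $\{a_i,b_i\}$, and
- the transversals of these pairs that contain an even number of the $b_i$.

This is the port of the binary spike of rank $m+1$ at its tip. In particular, $\mathcal B_2$ is the port of $F_7$. Let $\mathcal B_m'$ arise from $\mathcal B_m$ by adding a new element $s$ to the transversal members only. We call $\mathcal B_m$ and $\mathcal B'_m$ the *links of order $m$*. Their *sockets* are $b_0$ and $s$, respectively.

To *substitute* a clutter $\mathcal K$, on a new ground set, for an element $e$ of $\mathcal L$ is to replace each member $P\ni e$ by all the sets $(P-\{e\})\cup K$ with $K\in\mathcal K$. We define *towers* and their *weights* $\omega$ recursively. The clutter $\{\{e\}\}$ is a tower of weight 1. If $\mathcal B$ is a link of order $m$ and $\mathcal T$ is a tower, then substituting $\mathcal T$ for the socket of $\mathcal B$ gives a tower $\mathcal B[\mathcal T]$ of weight $m\,\omega(\mathcal T)$.

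**Theorem 1.3.** *Let $\mathcal P$ be a Mengerian port with incidence matrix $A$, and let $q$ be a positive integer. The following are equivalent.*

- (i) *$\mathcal P$ is box $\frac1q$-Mengerian.*
- (ii) *For all positive integers $d$ and all $\frac1d$-integral $l,u$, the vertices of $Q(A,l,u)$ are $\frac1{qd}$-integral.*
- (iii) *$\omega(\mathcal T)$ divides $q$ for every tower $\mathcal T$ such that $\mathcal T^+$ is a minor of $\mathcal P$.*

So the least admissible $q$ is the least common multiple of the weights in (iii). Since $Q_7=\mathcal B_2^+$, the case $q=1$ is Theorem 1.2. Put
$$Q_9=\mathcal B_3^+,\qquad Q_{12}=(\mathcal B_2[\mathcal B_2])^+,\qquad Q_{13}=(\mathcal B_2'[\mathcal B_2])^+,$$
where the subscripts count elements.

**Corollary 1.1.** *Within the class of Mengerian ports:*

- (a) *for each $q$, being box $\frac1q$-Mengerian is characterized by finitely many excluded minors;*
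- (b) *a port is box $\frac12$-Mengerian if and only if it has none of $Q_9,Q_{12},Q_{13}$ as a minor;*
- (c) *a port is box-dyadic if and only if it has no $Q_9$-minor;*
- (d) *for all $m\ge2$ and $k\ge1$, some port on $(2m+1)k+2$ elements is box $\frac1q$-Mengerian only if $m^k$ divides $q$.*

We make no claim about ports that are not Mengerian.

To our knowledge, earlier work on this question covers only $q=1$. Chen, Chen, and Zang [3] treated box-Mengerian ports by equitable subpartitions, a method whose scope is studied in [9]. Chervet, Grappe, and Robert [5] characterized box-totally dual integral polyhedra through the linear spaces of their faces, and used this to explain why the two parts of Theorem 1.2 agree. We also argue face by face, using the relation between denominators and elementary vectors found by Lee [10] and by Ekbatani, Natura, and Végh [6, Theorem 3.8]. Our structural tool, as in [4, 7], is the decomposition of Tseng and Truemper [15]. The new step is to compute the elementary vectors. In a 3-connected matroid a large entry forces a large spike (Lemma 5.1), and across 2-sums these entries multiply.

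Section 2 proves (i)⇒(ii)⇒(iii). Section 3 provides the matroid decomposition. Sections 4 and 5 describe the elementary vectors, and Section 6 completes the proof. Section 7 gives applications to minimum-cost flows, $T$-joins, and two-commodity cuts.

We write $S+e$ for $S\cup\{e\}$, $\chi_S$ for the incidence vector of $S$, and $\operatorname{spt}(g)$ for the support of $g$. A nonzero vector of a linear space is *elementary* if its support is minimal. Every vector of the space supported within that support is then a multiple of it. The *ratios* of $g$ are the numbers $|g(e)/g(f)|$ with $e,f\in\operatorname{spt}(g)$.

## 2 Necessity

### 2.1 Substitution

Substituting one port into another gives the port of the 2-sum of the two matroids. Substitution commutes with taking minors, and both clutters are isomorphic to minors of the result. It also preserves the Mengerian property: give $e$ the packing number of $\mathcal K$ as its capacity, and combine the optimal packings and the optimal covers.

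Contracting the tip of a spike leaves a circuit with doubled elements, which has no $M(K_4)$-minor. Since $F_7^*/\ell\cong M(K_4)$, the clutter $\mathcal B_m$ is Mengerian. So is $\mathcal B_m'\cong\mathcal B_{m+1}\backslash b_{m+1}$. Hence $\mathcal T$ and $\mathcal T^+$ are Mengerian ports for every tower $\mathcal T$.

Let $x\in\mathbb Q^E$ be positive and let $\tau=\min\{x(P):P\in\mathcal L\}$. Members of length $\tau$ are *shortest*. With $\ell$ as an extra coordinate, define
$$H(\mathcal L,x)=\operatorname{span}\{\chi_{P+\ell}:P\text{ shortest}\},\qquad L(\mathcal L,x)=\operatorname{span}\{\chi_P:P\text{ shortest}\}.$$
Every $g\in H(\mathcal L,x)$ satisfies
$$\tau\, g(\ell)=x^Tg|_E,\tag{2.1}$$
so restriction to $E$ is an isomorphism from $H$ to $L$. The space $L$ of $\mathcal L^+$ is the space $H$ of $\mathcal L$, with the new element in place of $\ell$.

We next define a sum of linear spaces. Let $V_0\subseteq\mathbb Q^F$ be a linear space and let $S\subseteq F$. For $f\in S$, let $V_f\subseteq\mathbb Q^{E_f+f}$ be a linear space with $\chi_{\{f\}}\notin V_f$, where $F$ and the sets $E_f$ are pairwise disjoint. Choose $g_0\in V_0$ and $g_f\in V_f$ with $g_f(f)=g_0(f)$, and list all their coordinates outside $S$. The vectors $g$ obtained in this way form the *sum* of the spaces. Since $\chi_{\{f\}}\notin V_f$, the vector $g$ determines its *parts* $g_0$ and $g_f$.

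**Lemma 2.1.** *An elementary vector $g$ of the sum satisfies one of the following.*

- (a) *One part $g_f$, with $f\in S$, is elementary, and all other parts are zero.*
- (b) *The part $g_0$ is elementary, and each $g_f$ is elementary if $g_0(f)\ne0$ and zero otherwise.*

*Conversely, (b) implies that $g$ is elementary.*

*Proof.* Suppose some nonzero $h\in V_f$ has $h(f)=0$ and $\operatorname{spt}(h)\subseteq\operatorname{spt}(g_f)$. Then $h$, extended by zeros, lies in the sum. So $g$ is a multiple of it, and (a) holds.

Otherwise each $g_f$ is as described in (b). By scaling the $g_f$, any vector of $V_0$ supported within $\operatorname{spt}(g_0)$ extends to a vector of the sum supported within $\operatorname{spt}(g)$. Hence $g_0$ is elementary.

Conversely, assume (b), and let $h$ be a vector of the sum supported within $\operatorname{spt}(g)$. Then $h_f=0$ whenever $g_f=0$. So each part of $h$ is a multiple of the corresponding part of $g$, and the shared coordinates force the factors to agree. ∎

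**Lemma 2.2.** *Let $\mathcal L$ arise by substituting a clutter $\mathcal L_f$ for each element $f$ of $\mathcal L_0$. Given $x>\mathbf 0$, let $x_0(f)$ be the shortest length in $\mathcal L_f$. If $f$ lies in a shortest member of $\mathcal L_0$, let $V_f$ be $H(\mathcal L_f,x)$ with $\ell$ renamed $f$. Otherwise let $V_f=\{0\}$. Then $H(\mathcal L,x)$ is the sum of $H(\mathcal L_0,x_0)$ and the $V_f$. Likewise, $L(\mathcal L,x)$ is the sum of $L(\mathcal L_0,x_0)$ and the $V_f$.*

*Proof.* The shortest members of $\mathcal L$ arise from those of $\mathcal L_0$ by replacing each element $f$ with a shortest member of $\mathcal L_f$. This gives one inclusion.

For the other, take $g$ in the sum and subtract a combination of shortest members of $\mathcal L$ so that $g_0=0$. Each $g_f$ is then a combination of differences of shortest members of $\mathcal L_f$. If $V_f\ne\{0\}$, each such difference is also a difference of shortest members of $\mathcal L$. ∎

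**Lemma 2.3.** *Let $\mathcal T$ be a tower of weight $\omega>1$. There are $x>\mathbf 0$, elements $e,f$, and elementary vectors $g,g'$ of $H(\mathcal T,x)$ such that*
$$|g(e)|=|g'(e)|=1,\qquad |g(\ell)|=|g'(f)|=\omega,\qquad g'(\ell)=0.$$

*Proof.* First consider a link of order $m$. Let $R$ be the member containing $a_0,\dots,a_m$. Choose $x>\mathbf 0$ with $x(R)=1$ and $x(b_i)=1-x(a_i)$. Any other transversal member contains two of the $b_i$ and has length greater than 1. So $H$ has a basis consisting of $\chi_{R+\ell}$ and the vectors $c_i=\chi_{\{a_i,b_i,\ell\}}$. Put
$$g=c_0+\dots+c_m-\chi_{R+\ell},\qquad g'=g-mc_m.$$
The vectors of $H$ vanishing at $a_0,\dots,a_m$ are the multiples of $g$. Those vanishing at $a_0,\dots,a_{m-1},\ell$ are the multiples of $g'$. Hence both are elementary. Both equal $\pm1$ at the socket, while $g(\ell)=m$ and $g'(a_m)=-m$.

For a taller tower, use induction. Scale the lengths in the inner tower so that its shortest length equals the length of the socket. By Lemmas 2.1 and 2.2, the vector $g$ of the inner tower combines with multiples of the two vectors above to give the required vectors. ∎

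### 2.2 Proof of (i)⇒(ii)⇒(iii)

Let $\Gamma$ be either $\frac1q\mathbb Z$ or the group of dyadic rationals. Suppose the maximum in (1.1), when finite, always has an optimal solution over $\Gamma$. Let $l,u$ be $\frac1d$-integral and let $y$ be a vertex of $Q(A,l,u)$. Choose an integral $w$ such that $y$ is optimal for $w$ and for every $w+\chi_{\{e\}}$. All these optimal values lie in $\frac1d\Gamma$. Subtracting them gives
$$dy\in\Gamma^E.\tag{2.2}$$
This proves (i)⇒(ii).

Now assume that (2.2) holds for all such $d,l,u,y$. This property passes to minors, since contracting or deleting $e$ amounts to fixing $x(e)$ at 0 or 1. Let $\mathcal T^+$ be a minor with $\omega(\mathcal T)>1$. By Lemma 2.3, some space $L=L(\mathcal T^+,x)$ has an elementary vector $g$ with $|g(e)/g(f)|=1/\omega(\mathcal T)$ for two elements $e,f$. Scale $x$ so that $\tau=1$.

Extend $\operatorname{spt}(g)-\{f\}$ to a maximal set $I$ containing the support of no nonzero vector of $L$. The coordinates in $I$ then parametrize the affine space $x+L^\perp$. Points of this space near $x$ are positive, satisfy all covering inequalities, and give length 1 to the shortest members.

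For large $d$, choose two such points $y,y'$ whose restrictions to $I$ are $\frac1d$-integral and differ only at $e$, by $\frac1d$. Each becomes a vertex when a box fixes its coordinates in $I$ and leaves the others slack. Since $g^T(y-y')=0$, property (2.2) gives
$$1/\omega(\mathcal T)=d\,|y(f)-y'(f)|\in\Gamma .$$
This proves (ii)⇒(iii). It also shows that a box-dyadic clutter has no $Q_9$-minor. ∎

## 3 Matroid decomposition

From here through Lemma 6.3, $M$ is a connected matroid on $E+\ell$, with $E\neq\emptyset$, whose port $\mathcal P$ is Mengerian. Assuming connectivity only discards elements that lie in no member. We put $N=M/\ell$.

### 3.1 Signed matroids and prime pairs

We use two known results, in the forms given in [4, Theorems 3.1–3.3].

**Theorem 3.1** (Bixby [2], Seymour [12]). *$M$ is binary. If it is not regular, it has an $F_7$-minor using $\ell$.*

**Theorem 3.2** (Tseng and Truemper [15]). *If both $M$ and $N$ are 3-connected, then $M$ is regular or isomorphic to $F_7$.*

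A *cycle* is a disjoint union of circuits, and cycles are added by symmetric difference. Fix a *signature* $\Sigma\subseteq E$ such that $\Sigma+\ell$ is a cocycle of $M$. A set is *odd* or *even* according to the parity of its intersection with $\Sigma$. The members of $\mathcal P$ are then the odd circuits of $N$. Deleting an element keeps the cycles that avoid it. Contracting a non-loop removes it from all cycles, which keep their parities.

For $M=F_7$, the matroid $N$ is a triangle with each element replaced by an odd parallel pair. For $M=F_7^*$, it is $M(K_4)$ with all four triangles odd, which we call an *odd $K_4$*.

Call $(M,\ell)$ *prime* if no element is parallel to $\ell$ and the simplification of $M$ is 3-connected.

**Lemma 3.1.** *If $|E|\ge2$, then $\mathcal P$ arises by substituting Mengerian ports $\mathcal P_f$ for the elements of a Mengerian port $\mathcal P_0$. The matroid $M_0$ of $\mathcal P_0$ can be chosen so that $M_0\cong U_{1,3}$ or $(M_0,\ell)$ is prime.*

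*Proof.* A 2-separation expresses $M$ as a 2-sum of two smaller connected matroids, each with at least three elements. Repeat on the one containing $\ell$ until it is 3-connected. ∎

### 3.2 Splitting along a 2-separation of $N$

Let $D$ be a circuit of a signed matroid. A *necklace on $D$* is a family of pairwise disjoint odd circuits $C_1,\dots,C_k$, called *beads*, such that

- each bead meets $D$ and differs from $D$;
- every cycle contained in $D\cup C_1\cup\dots\cup C_k$ is a sum of some of $D,C_1,\dots,C_k$.

A subfamily of a necklace is again a necklace. A sum that involves $D$ meets every bead.

In this subsection, $M$ is 3-connected and $(X,Y)$ is a 2-separation of $N$ with $|X|,|Y|\ge3$. Then $N$ is the 2-sum of connected matroids $N_1$ on $X+p$ and $N_2$ on $Y+p$. An *$X$-path* is a set $P\subseteq X$ such that $P+p$ is a circuit of $N_1$, and *$Y$-paths* are defined likewise. The circuits of $N$ meeting both sides are the unions of an $X$-path and a $Y$-path.

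In $N_i$, replace $p$ by two parallel elements, an even element $a$ and an odd element $b$. The result is the signed matroid $M_i/\ell$ of a binary matroid $M_i$. We call $M_1,M_2$ the *pieces*. Both are smaller than $M$.

**Lemma 3.2.**

- (i) *For every $X$-path $P$, some odd circuit $C\subseteq X$ is a one-bead necklace on $P+p$ in $N_1$. The same holds for $Y$.*
- (ii) *Each piece $M_i$ is isomorphic to a minor of $M$ using $\ell$, and $(M_i,\ell)$ is prime.*

*Proof.* (i) The set $X$ contains an odd circuit, since otherwise $(X,Y+\ell)$ would be a 2-separation of $M$. The circuits through $p$ generate the cycle space of the connected binary matroid $N_1$. So some $X$-path $P'$ has parity opposite to that of $P$.

Partition $P'-P$ into circuits $K_j$ of $N_1/(P+p)$. The restriction of $N_1$ to $K_j\cup P+p$ has nullity two. It therefore has a unique nonempty cycle $C_j$ avoiding $p$, and this is a circuit containing $K_j$. It meets $P$ because $K_j\subseteq P'$ is independent. The sum of the $C_j$ is the odd cycle $P\triangle P'$, so some $C_j$ is odd.

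(ii) Take a $Y$-path $P$ and a bead $C$ as in (i). Delete $Y-(P\cup C)$, and contract all of $P\cup C$ except one element of $C\cap P$ and one element of $C-P$. The result is $M_1$.

For $S\subseteq X$, the matroids $M$ and $M_1$ have the same cycles inside $S$ and the same intersections of cycles with $S$. So $S$ has the same connectivity in both. Let $(S,S')$ be a $k$-separation of $M_1$ with $k\le2$, where $S'$ contains at least two elements of the triangle $\{a,b,\ell\}$. Moving the third element to $S'$ does not increase the connectivity. As $M$ is 3-connected, $|S\cap X|\le k-1$. Thus $|S|=k$, and $S$ meets the triangle exactly once.

It follows that $S$ is not a loop, a coloop, or a series pair. Hence $k=2$ and $S$ is a parallel pair. So the simplification of $M_1$ is 3-connected. No element is parallel to $\ell$, because $N_1$ has no loops. The proof for $M_2$ is the same. ∎

### 3.3 Finding a 2-separation

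Theorem 3.2 allows $N$ to have no 2-separations other than parallel pairs, and we need a larger one. Theorem 3.3 below belongs in substance to the theory of [15]. We include a derivation from Theorem 3.2 to have exactly the form required.

**Lemma 3.3.** *Let a connected binary matroid $K$ be represented by vectors spanning a space $V$. Let $W\ne\{0\}$ be a subspace of $V$, and let $\pi,\sigma$ be nonzero linear functionals on the cycle space of $K$. By deletions, and contractions of elements outside the current image of $W$, one can reduce $K$ to a connected matroid that spans exactly the image of $W$ and on whose cycle space $\pi$ and $\sigma$ remain nonzero.*

*Proof.* If $V\neq W$, the elements outside $W$ include a cocircuit $C^*$, and $|C^*|\ge2$. If $K/e$ is connected for some $e\in C^*$, contract $e$.

Otherwise $K\backslash e$ is connected for every $e\in C^*$. Moreover, no two elements of $C^*$ are in series, so $|C^*|\ge3$. If $\pi$ vanishes on the cycles avoiding $e$, then $\pi$ is the indicator of containing $e$. This holds for at most one $e\in C^*$, and the same is true of $\sigma$. So some $e\in C^*$ can be deleted. Repeat until $V=W$. ∎

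A *ring* of $N$ is a partition of $E$, together with a cycle $D$, such that the cycle space is generated by $D$ and the cycles lying within single parts. A part $X$ is *good* if $N|X$ is connected, $X$ contains an odd circuit, and $D\cap X$ is not a cycle.

**Lemma 3.4.** *If $N$ is regular and $M$ is not, then $N$ has a ring with at least three good parts.*

*Proof.* By Theorem 3.1, the doubled triangle is obtained from $N$ by deleting elements and contracting non-loops. It has such a ring. We undo the operations one at a time, using only that all signed matroids encountered are regular and have no odd $K_4$ minor. So suppose $N'=N\backslash z$ or $N'=N/z$ has a ring $(X_1,\dots,X_k;D)$ with three good parts.

Represent $N'|X_i$ in a space $V_i$, and let $d_i$ be the sum of the vectors in $D\cap X_i$. A set is a cycle of $N'$ exactly when, for some $\lambda\in GF(2)$, its intersection with each $X_i$ sums to $\lambda d_i$. This description persists under deletion and contraction within the parts. To *remove* a part, we contract a basis of it and delete the rest. By Lemma 3.3, with both functionals equal to parity, a good part can be reduced to an odd parallel pair representing $d_i$.

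*Case 1: $N'=N\backslash z$.* If $z$ is a coloop, add it as a new part. Otherwise fix a cycle through $z$, and let $t_i\in V_i$ be the sum of its intersection with $X_i$. The cycles through $z$ are those with sums $t_i+\lambda d_i$.

Suppose two good parts $X_1,X_2$ both have $t_i=0$, or both have $t_i=d_i$. Then $X_1$, $X_2$, and the components of $N\backslash(X_1\cup X_2)$ form a ring with the cycle $D$. The component containing a third good part is good, and we are done.

Otherwise we can number three good parts so that $t_1\ne d_1$, $t_2\ne0$, and $t_3\notin\{0,d_3\}$. A good part with $t_i\notin\{0,d_i\}$ reduces by Lemma 3.3 to a connected matroid of rank two with an odd cycle. It therefore reduces to an odd triangle representing $d_i,t_i,d_i+t_i$. Contracting one further element gives an odd pair with $t_i=0$ or $t_i=d_i$, as we choose.

So reduce $X_1$ to an odd pair with $t_1=0$, reduce $X_2$ to an odd pair with $t_2=d_2$, and reduce $X_3$ to an odd triangle. Remove the other parts. For any $e_1\in X_1$ and $e_2\in X_2$, the sets $\{z,e_2,t_3\}$ and $\{e_1,e_2,d_3\}$ are now triangles. Choose $e_2$ and then $e_1$ to make both odd. Together with $X_3$ they form an odd $K_4$, a contradiction.

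*Case 2: $N'=N/z$.* For a cycle of $N'$, let $\sigma$ record whether its lift to $N$ contains $z$. If $\sigma$ vanishes on the cycles within two good parts, we obtain the required ring as in Case 1, using the lift of $D$.

Otherwise $\sigma$ is nonzero within two good parts $X_1,X_2$. Apply Lemma 3.3 to parity and $\sigma$ to reduce each of them to a parallel class. If two functionals are nonzero on the cycles of a parallel class, then some pair has value 1 under both. So each of these parts reduces to an odd pair $\{a_i,b_i\}$ with $\sigma=1$. Reduce a third good part to an odd pair $\{a_3,b_3\}$, and remove the other parts.

In the corresponding minor of $N$, the sets $\{a_1,b_1,z\}$ and $\{a_2,b_2,z\}$ are odd triangles. After exchanging $a_1$ and $b_1$ if necessary, $\{a_1,a_2,a_3\}$ is a triangle. If $\sigma(\{a_3,b_3\})=1$, this minor is $F_7$, contrary to regularity. If not, keep whichever of $a_3,b_3$ makes that triangle odd. This gives an odd $K_4$, again a contradiction. ∎

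**Theorem 3.3.** *If $M$ is 3-connected, then $M$ is regular, or $M\cong F_7$, or $N$ has a 2-separation with at least three elements on each side.*

*Proof.* We first show by induction on $|E|$ that $N$ is regular. If $N$ has a 2-separation as in the statement, apply induction to the simplifications of the pieces. Then $N$ is a 2-sum of regular matroids.

So suppose $N$ is nonregular and has no such separation. It has no series pair, so its simplification $N_0$ is 3-connected. Its nontrivial parallel classes are odd pairs, and by Theorem 3.2 there is at least one. Let $e\in E(N_0)$ represent such a pair $\{a,b\}$.

Keeping one element of each pair gives a restriction $M'$ of $M$ with $M'/\ell\cong N_0$, and hence a signature on $N_0$. Call these signatures *available*, and identify signatures that differ by a cocycle. Changing the choice in a pair adds the corresponding element to the signature. By Theorem 3.2, $M'$ is not 3-connected, so $\ell$ is a coloop of $M'$ or lies in a series pair. Thus every available signature is represented by a set of size at most one.

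Some available signature differs from both $\emptyset$ and $\{e\}$. Indeed, if there is a second pair, then at least four signatures are available. If there is no second pair and the claim fails, then the triangle $\{a,b,\ell\}$ contains a cocircuit of $M$, which is impossible.

So $\{f\}$ is available for some $f\ne e$. Then $\{e,f\}$ is available too, which forces a triad $\{e,f,f'\}$ in $N_0$. In the restriction $M'$ with signature $\{f\}$, the elements $f$ and $\ell$ are in series. Hence the port of $N_0$ at $f$ is a minor of $\mathcal P$, and is Mengerian. By induction $N_0/f$ is regular, so by Lemma 3.4 this port has three disjoint members. Each of them meets $\{e,f'\}$, a contradiction.

Thus $N$ is regular. If $M$ is neither regular nor $F_7$, then $|E|\ge7$ and Lemma 3.4 applies. Each good part has at least two elements. So some union of parts and its complement both have at least three elements. The cycles within these two sets generate a subspace of codimension at most one, so the two sets form a 2-separation. ∎

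## 4 Regular matroids and the Fano matroid

Fix $x>\mathbf 0$, and write $H=H(\mathcal P,x)$ and $L=L(\mathcal P,x)$. Call a vector of $L$ *tame* if it is a nonzero multiple of a $\{0,\pm1\}$-vector $g$ such that

- $D=\operatorname{spt}(g)$ is a circuit of $N$;
- $m=x^Tg/\tau$ is an integer;
- either $|m|\le1$, or there is a necklace on $D$ with $|m|+1$ beads.

**Lemma 4.1.** *If $M$ is regular, then all ratios of elementary vectors of $H$ equal 1, and all elementary vectors of $L$ are tame.*

*Proof.* Let $U$ be a totally unimodular representation of $M$. By Tutte [16], every vector of $\ker U$ is a sign-conformal nonnegative combination of signed circuits, which are $\{0,\pm1\}$-vectors. Hence
$$\min\Big\{\sum_{e\in E}x(e)|h(e)|:Uh=0,\ h(\ell)=1\Big\}=\tau.$$
By linear programming duality, there is $y\in\mathbb Q^E$ with $-x\le y\le x$ and $y^Th|_E=\tau h(\ell)$ for all $h\in\ker U$. Negate columns of $U$ so that $y\ge\mathbf 0$.

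If $P$ is shortest, its signed circuit with $h(\ell)=1$ must equal $\chi_{P+\ell}$, and $y=x$ on $P$. Let $S$ be the union of the shortest members, and let $K$ consist of the vectors of $\ker U$ supported within $S+\ell$. Then $H\subseteq K$, and $K$ contains a vector positive on all of $S+\ell$. So $K$ is spanned by its nonnegative signed circuits. Each of these satisfies $x^Th|_E=\tau h(\ell)$, and therefore comes from a shortest member.

Thus $H=K$, which proves the first assertion. An elementary vector of $L$ is supported on a circuit of $N|S$ and lifts to an elementary vector of $H$. By (2.1), it is tame with $|m|\le1$. ∎

**Lemma 4.2.** *If $M\cong F_7$, then all elementary vectors of $L$ are tame.*

*Proof.* Two transversal members of $\mathcal B_2$ intersect, and their symmetric difference consists of two pairs. Their lengths therefore sum to more than $2\tau$, so at most one transversal $R$ is shortest.

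Up to scaling, an elementary vector is then either the incidence vector of a pair, or $\chi_R$ minus the incidence vectors of $j$ distinct pairs. Its support is a circuit of $N$, and $m$ equals $1$ or $1-j$. If $|m|\ge2$, then $j=3$ and the three pairs form the required necklace. ∎

## 5 Necklaces

The next lemma is the main step of the proof.

**Lemma 5.1.** *If $(M,\ell)$ is prime and $x>\mathbf 0$, then every elementary vector $g$ of $L(\mathcal P,x)$ is tame.*

*Proof.* We use induction on $|E|$, and scale $x$ so that $\tau=1$.

Suppose $e,e'\in E$ are parallel in $M$, with $x(e)\le x(e')$. If $g(e')=0$, replacing $e'$ by $e$ in the shortest members shows that $g\in L(\mathcal P\backslash e',x)$, and induction applies. If $g(e')\ne0$, then $x(e)=x(e')$ and $\chi_{\{e\}}-\chi_{\{e'\}}\in L$. Either $g$ is a multiple of this vector, which is tame, or $g(e)=0$ and we exchange $e$ with $e'$.

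So we may assume that $M$ is 3-connected. By Theorem 3.3 and Section 4, we may also assume that $N$ has a 2-separation $(X,Y)$ with $|X|,|Y|\ge3$. We use the notation of Section 3.2. Once lengths are assigned to $a$ and $b$, let $L_i$ be the span of the shortest members of the port of $M_i$. By Lemma 3.2 and induction, its elementary vectors are tame.

We shall use the following observation.

$(*)$ *Consider a necklace with at least three beads on a circuit $D$ of $M_i/\ell$. If $a$ and $b$ both lie in the union of $D$ and the beads, then $\{a,b\}$ is a bead.*

Indeed, the circuit $\{a,b\}$ cannot meet three beads, so it is a sum of beads.

**Claim 1.** *If $\operatorname{spt}(g)\subseteq X$, the shortest length in the first piece is 1, and $g$ is elementary in $L_1$, then $g$ is tame for $M$. The same holds for $Y$ and $L_2$.*

Only the necklace needs attention. Its beads meet $\operatorname{spt}(g)$, so by $(*)$ they use at most one of $a,b$. Replacing that element by a $Y$-path of the same parity gives a necklace in $N$. This proves the claim.

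Suppose no shortest member meets both $X$ and $Y$. Set $x(a)=x(b)=1$. Then $L$ is a direct sum over the two sides, and Claim 1 applies to the side containing $\operatorname{spt}(g)$.

We may therefore assume, exchanging the sides if necessary, that $P_0\cup P_1$ is shortest, where $P_0$ is an even $X$-path and $P_1$ is an odd $Y$-path. In both pieces set
$$x(a)=x(P_0),\qquad x(b)=x(P_1).$$
Let $P,P'$ be any two paths of opposite parity, on the same side or on different sides. Then $P\triangle P'$ is an odd cycle, so
$$x(P)+x(P')\ge1.\tag{5.1}$$
Equality implies that $P$ and $P'$ are disjoint and that their union is a shortest member. By (5.1), the shortest length in each piece is 1.

Let $K_1$ be spanned by the shortest members of the first piece that avoid $a$. Let $K_2$ be spanned by those of the second piece that avoid $b$.

**Claim 2.** *$L_i=K_i+\mathbb Q\chi_{\{a,b\}}$ for $i=1,2$, and*
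$$L=\{(g_1|_X,\,g_2|_Y):g_1\in K_1,\ g_2\in K_2,\ g_1(b)=g_2(a)\}.$$

If $P$ is an $X$-path and $P+a$ is shortest, then $P\cup P_0$ is shortest by (5.1), and
$$\chi_{P+a}=\chi_{P\cup P_0}-\chi_{P_0+b}+\chi_{\{a,b\}}.$$
This proves the first assertion for $i=1$, and $i=2$ is symmetric.

The right-hand space in the second assertion is spanned by the following vectors:

- the incidence vectors of shortest members within one side;
- $\chi_{P_0\cup P_1}$;
- $\chi_P-\chi_{P_0}$, where $P$ is an $X$-path and $P+b$ is shortest;
- $\chi_{P'}-\chi_{P_1}$, where $P'$ is a $Y$-path and $P'+a$ is shortest.

All of them lie in $L$. Conversely, let $P\cup P'$ be shortest, with $P$ an $X$-path and $P'$ a $Y$-path. The lengths of $P,P',P_0,P_1$ sum to 2. If $P$ is even, (5.1) shows that $P+b$ and $P'+a$ are shortest. If $P$ is odd, it shows that $P\cup P_0$ and $P'\cup P_1$ are shortest, and
$$\chi_{P\cup P'}=\chi_{P\cup P_0}+\chi_{P'\cup P_1}-\chi_{P_0\cup P_1}.$$
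(This is a linear form of the uncrossing in [4, Lemma 5.1].) In both cases $\chi_{P\cup P'}$ lies in the right-hand space, which proves the claim.

By Claim 2, elementary vectors of $K_i$ are elementary in $L_i$, and hence tame. In particular $\chi_{\{a\}}\notin K_2$. So $L$ is the sum of $K_1$ and $K_2$, with the coordinate $b$ of $K_1$ identified with the coordinate $a$ of $K_2$.

By Lemma 2.1 and Claim 1, we may assume that both parts $g_1,g_2$ of $g$ are elementary and that $g_1(b)=g_2(a)=1$. They are $\{0,\pm1\}$-vectors with supports $D_1+b$ and $D_2+a$, where $D_1$ is an $X$-path and $D_2$ is a $Y$-path. Thus $g$ is a $\{0,\pm1\}$-vector supported on the circuit $D=D_1\cup D_2$. The numbers $m_i=x^Tg_i$ are integers, and
$$m=x^Tg=m_1+m_2-1.$$
Put $n_i=\max\{|m_i|,|m_i-1|\}\ge1$. Then
$$|m|\le|m_1-\tfrac12|+|m_2-\tfrac12|=n_1+n_2-1.\tag{5.2}$$

**Claim 3.** *In $N_i$ there is a necklace on $D_i+p$ with $n_i$ beads, all avoiding $p$.*

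If $n_i=1$, this is Lemma 3.2(i). Suppose $n_i\ge2$. The vector $g_i-\chi_{\{a,b\}}\in L_i$ is supported on a circuit. It is therefore elementary, since all elementary vectors of $L_i$ are supported on circuits. Its inner product with $x$ is $m_i-1$. Tameness of this vector or of $g_i$ gives a necklace with $n_i+1\ge3$ beads on $D_i+a$ or $D_i+b$. By $(*)$, at most one bead meets $\{a,b\}$. Discarding one bead proves the claim.

Finally, take the two families from Claim 3 together. Consider a cycle within the union of $D$ and these beads. After adding $D$ if necessary, it is the union of a cycle in $X$ and a cycle in $Y$, and each of these is a sum of beads. So we have a necklace on $D$ with $n_1+n_2$ beads. By (5.2), $g$ is tame. ∎

**Lemma 5.2.** *Suppose a circuit $D$ of $N$ carries a necklace with $m+1\ge3$ beads, and let $e\in D$. Then $\mathcal P$ has a minor that is a link of order $m$ with socket $e$.*

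*Proof.* Delete everything outside $D$ and the beads. For each bead $C$, keep one element of $C\cap D$ and one of $C-D$, choosing $e$ when $e\in C$. If $e$ lies in no bead, keep it as an extra element $s$. Contract the remaining elements, which form an independent set.

The cycle space is now generated by $m+1$ odd pairs and one transversal, extended by $s$ if present. Name the elements so that $e=b_0$ or $e=s$. By exchanging $a_1$ and $b_1$ if necessary, make the transversal cycle containing $a_0,\dots,a_m$ odd. The minimal odd cycles then form $\mathcal B_m$ or $\mathcal B_m'$. ∎

## 6 Proving the main result

Let $\Omega(\mathcal P)$ be the set of weights of the towers that are minors of $\mathcal P$. Note that $1\in\Omega(\mathcal P)$.

**Lemma 6.1.** *If $g$ is elementary in $H(\mathcal P,x)$ and $g(\ell)\ne0$, then $|g(\ell)/g(e)|\in\Omega(\mathcal P)$ for all $e\in\operatorname{spt}(g)$.*

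*Proof.* We use induction on $|E|$. The cases $|E|=1$ and $e=\ell$ are trivial. Otherwise decompose $\mathcal P$ by Lemma 3.1, and let $e$ belong to $\mathcal P_f$. By Lemmas 2.1 and 2.2, the parts $g_0$ and $g_f$ are elementary, and
$$\left|\frac{g(\ell)}{g(e)}\right|=\left|\frac{g_0(\ell)}{g_0(f)}\right|\cdot\left|\frac{g_f(f)}{g_f(e)}\right|.$$
By induction, the second factor is the weight of a tower minor $\mathcal T$ of $\mathcal P_f$. Let $m$ be the first factor. If $m=1$ we are done, and by Lemma 4.1 this covers $M_0\cong U_{1,3}$.

Otherwise $(M_0,\ell)$ is prime. Since $g_0(\ell)\ne0$, dropping the coordinate $\ell$ from $g_0$ gives an elementary vector of $L(\mathcal P_0,x_0)$. By (2.1) and Lemma 5.1, $m$ is an integer, and the support of this vector carries a necklace with $m+1$ beads. Lemma 5.2 gives a link minor $\mathcal B$ of $\mathcal P_0$ of order $m$ with socket $f$. Then $\mathcal B[\mathcal T]$ is a minor of $\mathcal P$ of the required weight. ∎

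**Lemma 6.2.** *Every ratio of an elementary vector $g$ of $H(\mathcal P,x)$ is a quotient of two numbers in $\Omega(\mathcal P)$.*

*Proof.* If $g(\ell)\ne0$, use Lemma 6.1. So let $g(\ell)=0$ and $S=\operatorname{spt}(g)$. Take a shortest member $P$ meeting $S$, and write $\chi_{P+\ell}$ as a sum of nonnegative elementary vectors. One of them, say $h^*$, has support meeting $S$. By (2.1), $h^*(\ell)>0$.

Among the vectors $h\in H$ supported within $S\cup\operatorname{spt}(h^*)$ with $h(\ell)=1$, choose one with $\operatorname{spt}(h)-S$ minimal. By minimality, $g$ and $h$ span all vectors of $H$ supported within $S\cup\operatorname{spt}(h)$. For $z\in S$, put
$$\rho(z)=h(z)/g(z),\qquad h_z=h-\rho(z)g.$$
Each $h_z$ is elementary, and $h_z(\ell)=1$. The function $\rho$ is not constant, since otherwise $\operatorname{spt}(h_z)$ would be a proper subset of $\operatorname{spt}(h^*)$.

Let $e,f\in S$. If $\rho(e)\ne\rho(f)$, then $g(e)/g(f)=-h_f(e)/h_e(f)$. If $\rho(e)=\rho(f)$, choose $z$ with a different value of $\rho$. Then $g(e)/g(f)=h_z(e)/h_z(f)$. In both cases Lemma 6.1 applies to the numerator and to the denominator. ∎

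**Lemma 6.3.** *If $\mathcal P$ satisfies (iii), then every ratio of an elementary vector $g$ of $L(\mathcal P,x)$ lies in $\frac1q\mathbb Z$.*

*Proof.* We use induction on $|E|$. The case $|E|=1$ is trivial, so apply Lemma 3.1. If $M_0\cong U_{1,3}$, then $\mathcal P$ is the disjoint union of two smaller ports. The space $L(\mathcal P,x)$ is one of their spaces or the direct sum of both, and induction applies.

Otherwise $(M_0,\ell)$ is prime. Every element $f$ of $\mathcal P_0$ lies in a member of size at least two, so $\mathcal P_f^+$ is a minor of $\mathcal P$. Hence every number in $\Omega(\mathcal P_f)$ divides $q$.

In case (a) of Lemma 2.1, the result follows from Lemma 6.2. In case (b), Lemma 5.1 allows us to scale $g_0$ to a $\{0,\pm1\}$-vector. By Lemma 6.1, each nonzero entry of $g$ is then $\pm1/\omega$ for a divisor $\omega$ of $q$. ∎

**Proof of Theorem 1.3.** It remains to show (iii)⇒(i). Let $x^*$ attain the minimum in (1.1). Let $K$ be the cone of vectors $c$ for which $x^*$ minimizes $c^Tx$ over $\{x\ge\mathbf 0:Ax\ge\mathbf 1\}$. Consider the polyhedron
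$$\{c\in K:\ c(e)\ge w(e)\text{ if }x^*(e)>l(e),\quad c(e)\le w(e)\text{ if }x^*(e)<u(e)\}.$$
By complementary slackness, it contains $w-\beta+\gamma$ for every optimal dual solution. It lies in the nonnegative orthant, so it has a vertex $c$.

Let $V$ be the span of the smallest face of $K$ containing $c$. This face is the normal cone at some point $y$ of $\{x\ge\mathbf 0:Ax\ge\mathbf 1\}$. Put $Z=\{e:y(e)=0\}$. Then $V=\mathbb Q^Z\oplus L'$, where $L'$ is either $\{0\}$ or $L(\mathcal P/Z,y|_{E-Z})$. The minor $\mathcal P/Z$ satisfies (iii). By Lemma 6.3, all ratios of elementary vectors of $V$ lie in $\frac1q\mathbb Z$.

Since $c$ is a vertex, no nonzero vector of $V$ vanishes on $\{e:c(e)=w(e)\}$. Let $I$ be a minimal subset with this property. Projection from $V$ to $\mathbb Q^I$ is bijective, and the preimages $g_f$ of the unit vectors are elementary. Since $g_f(f)=1$, they are $\frac1q$-integral. Hence so is $c=\sum_{f\in I}w(f)g_f$.

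Apply the Mengerian property to $qc$. It gives a $\frac1q$-integral $\alpha\ge\mathbf 0$ with $A^T\alpha\le c$ and $\alpha^T\mathbf 1=c^Tx^*$. Let $\beta$ and $\gamma$ be the positive and negative parts of $w-c$. Then $(\alpha,\beta,\gamma)$ is feasible and $\frac1q$-integral. Its value is $c^Tx^*+(w-c)^Tx^*=w^Tx^*$, so it is optimal. ∎

**Proof of Corollary 1.1.** Each of the following operations turns a tower into a tower that is a minor of it:

- dropping a link;
- contracting the element $s$ of the innermost link, if it has one;
- lowering an order $m\ge3$ by one, by deleting $b_m$ and contracting $a_m$.

Consider a minor-minimal tower whose weight does not divide $q$. Its orders are at most $q+1$, and dropping a link leaves a weight dividing $q$. So its weight is at most $q(q+1)$, which proves (a).

If $\mathcal T$ has a link of order at least three, then $\mathcal T^+$ has a $Q_9$-minor. If it has two links of order two, then $\mathcal T^+$ has a $Q_{12}$- or $Q_{13}$-minor. The towers underlying $Q_9,Q_{12},Q_{13}$ have weights $3,4,4$, so (b) follows.

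Without a $Q_9$-minor, all weights in (iii) are powers of two. Together with Section 2.2, this proves (c). For (d), take $\mathcal T^+$, where $\mathcal T$ consists of $k$ links $\mathcal B_m$. ∎

## 7 Applications

### 7.1 Minimum-cost flows

Given capacities $w\in\mathbb Z_+^E$ and costs $c\in\mathbb Q_+^E$, a *flow* is a vector $\alpha\ge\mathbf 0$ with $A^T\alpha\le w$. Its *value* is $\alpha^T\mathbf 1$, and its *cost* is $c^TA^T\alpha$.

In (1.1), take $l=\varepsilon c$ and $u=l+2\cdot\mathbf 1$ with $\varepsilon>0$. We may assume that $\beta=w-A^T\alpha+\gamma$, and the objective becomes
$$w^Tl+\alpha^T\mathbf 1-\varepsilon c^TA^T\alpha-2\gamma^T\mathbf 1.\tag{7.1}$$
If $\gamma(e)>0$, we gain by setting it to zero and removing at most $\gamma(e)$ units of flow through $e$. So for small $\varepsilon$, the optimal solutions give the maximum flows of minimum cost. The same holds when the variables are restricted to integers.

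**Corollary 7.1.** *For a Mengerian port $\mathcal P$, the following are equivalent.*

- (i) *For all $w,c$ and every attainable integer value $k$, some minimum-cost flow of value $k$ is $\frac1q$-integral.*
- (ii) *The weight of every tower minor of $\mathcal P$ divides $q$.*

*Proof.* Assume (ii). In a tower of weight greater than one, no element lies in all members. So every such tower minor of $\mathcal P^+$ is a minor of $\mathcal P$. By Theorem 1.3, $\mathcal P^+$ is box $\frac1q$-Mengerian. Give its new element capacity $k$ and cost zero, and use (7.1).

For the converse, property (i) passes to minors: give deleted elements capacity 0, and give contracted elements capacity $k$ and cost 0. So it suffices to refute (i) for a tower whose weight $\omega$ does not divide $q$.

Take $x$ and $g'$ from Lemma 2.3, scaled so that $g'(f)=1$ and $|g'(e)|=1/\omega$. Since $g'$ is elementary and $g'(\ell)=0$, there is a set $I+\ell$ of coordinates parametrizing $H$ with $I\cap\operatorname{spt}(g')=\{f\}$. Let $h$ be $g'$ plus a large integer multiple of $\sum\chi_{P+\ell}$, summed over the shortest members. Then $h$ is a nonnegative combination of these vectors. It is integral on $I+\ell$, but $h(e)\notin\frac1q\mathbb Z$.

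Set $k=h(\ell)$. Let $w=h$ on $I$ and $w=k$ elsewhere, and let $c=x-\delta\chi_I\ge\mathbf 0$ for a small $\delta>0$. Every flow of value $k$ costs at least $k\tau-\delta h(I)$. Equality holds exactly when the flow uses only shortest members and saturates $I$. Such flows exist, and they all have $A^T\alpha=h|_E$. So no optimal flow is $\frac1q$-integral. ∎

### 7.2 $T$-joins and two-commodity cuts

Mengerian clutters of $T$-joins or of two-commodity cuts can fail to be box-Mengerian [4, Corollaries 7.2 and 7.5]. For these clutters, halves always suffice.

**Corollary 7.2.** *If the port of $M$ at $\ell$ is Mengerian and $M\backslash\ell$ is regular, then the port is box $\frac12$-Mengerian. In particular, this holds for every Mengerian clutter of $T$-joins or of two-commodity cuts.*

*Proof.* Otherwise Corollary 1.1(b) gives a minor $\mathcal B_3$, $\mathcal B_2[\mathcal B_2]$, or $\mathcal B_2'[\mathcal B_2]$. A connected matroid is determined by its port, so $M$ has the corresponding minor using $\ell$. In the first case, deleting $\ell$ leaves $AG(3,2)$. In the other two cases, the outer socket lies in a circuit avoiding $\ell$, so deleting $\ell$ leaves a matroid with an $F_7$-minor. Each case contradicts the regularity of $M\backslash\ell$.

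For $T$-joins in a graph $G$, we have $M\backslash\ell=M(G)$. For two-commodity cuts, $M\backslash\ell$ is the bond matroid of the graph obtained by identifying the two terminals of each commodity. ∎

### 7.3 Integral flows of minimum cost

Truemper [14] showed that maximum flows in Mengerian ports can be found in polynomial time. Once costs are added, the factor of two already makes the integral problem hard.

**Theorem 7.1.** *Finding an integral flow of given value and minimum cost is NP-hard for ports, given by binary matrices, that are both Mengerian and box $\frac12$-Mengerian. So is finding the best integral solution of the maximization problem in (1.1).*

*Proof.* We reduce from three-dimensional matching [8]. Let $X,Y,Z$ be disjoint sets of size $n$, with triples $(x_j,y_j,z_j)$ for $1\le j\le r$. Build a graph on $X\cup Y\cup Z$, three vertices $s,t,h$, and vertices $p_j,v_j,v_j',p_j'$ for each $j$. Its *ordinary* edges join

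- $s$ to $X\cup Y$ and to all $p_j$;
- $v_j$ to $x_j,y_j,p_j$;
- $v_j'$ to $z_j,h,p_j'$;
- $t$ to $Z$, to $h$, and to all $p_j'$.

Add the edges $v_jv_j'$. In the clutter of $st$-paths, substitute a copy of $\mathcal B_2$ for each $v_jv_j'$.

The result is a Mengerian port, and a binary representation is easy to compute. All its minors are again regular ports with some copies of $\mathcal B_2$ substituted. By Lemmas 2.1, 2.2, 4.1, 6.1, and 6.2, the elementary vectors of their spaces $L$ have ratios in $\{\frac12,1,2\}$. By Lemma 2.3 and Theorem 1.3, the port is box $\frac12$-Mengerian.

Give $ht$ capacity $n$ and all other elements capacity 1. Ordinary edges cost $K=3n+1$. In each copy of $\mathcal B_2$, the $a_i$ cost 0 and the $b_i$ cost 1. Put $k=2n+r$. We claim that an integral flow of value $k$ and cost at most $4Kk+3n$ exists if and only if there are $n$ disjoint triples.

Given such triples, send three paths through each of their copies, using the three pairs. Send one path through every other copy, using $p_j$, $\{a_0,a_1,a_2\}$, and $p_j'$. This flow has the required value and cost.

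Conversely, every $st$-path has at least four ordinary edges. The cost bound forces each path used to have exactly four, and hence to cross exactly one copy. All edges at $s$ and $t$ are saturated. So copy $j$ carries $k_j\in\{1,2,3\}$ paths, and $\sum_j(k_j-1)=2n$.

Let $J=\{j:k_j\ge2\}$, so that $|J|\ge n$. A transversal member of $\mathcal B_2$ meets every other member, so the copies in $J$ use only pairs. Together they cost $2n+|J|$, which must be at most $3n$. Hence $|J|=n$, and $k_j=3$ for all $j\in J$. Each vertex of $X\cup Y\cup Z$ lies on just one path, so the triples in $J$ are disjoint.

The second assertion follows from (7.1) with $\varepsilon=1/(1+c^Tw)$. ∎
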